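# Soft Interventions with Unknown Targets: Short Proofs of Characterization and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments reveal causal structure even when it is not known which variables they perturb. For soft interventions in systems with latent variables, Jaber, Kocaoglu, Shanmugam and Bareinboim characterized the resulting Ψ-Markov equivalence graphically, and showed that their algorithm Ψ-FCI finds every invariant edge mark. Their proofs rest on the characterization for known targets, the Spirtes–Richardson equivalence theorem, and Zhang's proof that FCI is complete. We prove both results at full strength without any of these three. The characterization follows from a binary switch on one mechanism and an induction that deletes a childless node. Completeness follows from one further construction: delete the nodes one at a time, and fill in the undetermined marks according to the order of deletion.

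## 1 Introduction

Data rarely single out one causal graph, so causal discovery aims at an equivalence class of graphs. Each kind of data then raises two questions: when are two graphs indistinguishable, and can an algorithm recover every feature they share? Jaber et al. [8] answer both for soft interventions with unknown targets. Their Theorem 1 is the characterization, and their Theorem 3 is the completeness of Ψ-FCI.

Most of the work behind these theorems lies outside [8]. One direction of the characterization uses the theorem of Spirtes and Richardson [16], and the other is referred to the argument of Kocaoglu et al. [9]. Completeness is obtained by retracing Zhang's proof for FCI [19], which treats arrowheads and tails separately, and then running an iterative procedure to find intervention targets. The other completeness results we know of in this area [4, 13, 17, 18] also build on [19].

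We give a direct proof of both theorems. Appendix C identifies the ideas taken from earlier work. Our contributions are as follows:

1. We prove the characterization with witnesses that contain at most two distinct distributions, and we replace the Spirtes–Richardson theorem by two short inductions.
2. We prove completeness by a single construction that handles arrowheads and tails together. It needs no check of maximality, and the intervention targets are given by a formula.

## 2 Preliminaries

As in [8], there is no selection bias. A star stands for an arbitrary edge mark, and every node is its own ancestor.

**Separation:** An interior occurrence of a node on a walk is a *collider* if both of its edges are into it. A walk with ends outside Z is *open* given Z if its colliders are exactly its visits to Z. We write x ⊥ y | Z if no open walk joins x and y. This is the walk form of d- and m-separation [10]. Sets are separated when their members are, and overlapping sets are never separated. An open walk between distinct nodes can be trimmed so that its ends occur only once.

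**Lemma 1.** *Let x, y ∉ Z be distinct. Suppose a walk from x to y visits Z only as a collider, and all its colliders are ancestors of {x, y} ∪ Z. Then some walk from x to y is open given Z.*

**Ancestral Graphs:** A *mixed graph* has at most one edge, → or ↔, between two nodes. It is *ancestral* if u → v whenever u is an ancestor of its neighbor v. In an ancestral graph,

> if u ∗→ v → w or u → v ∗→ w, then any edge between u and w is into w. (1)

A *collider walk* or *collider path* has only colliders in its interior. A collider path is *minimal* if no proper subsequence with the same ends is a collider path. It is *inducing* if each of its nodes is an ancestor of an end. A *MAG* is an ancestral graph in which the ends of every inducing path are adjacent.

A path ⟨q₀, …, qₖ, s, b⟩ is *discriminating* for s if q₀ and b are nonadjacent and q₁, …, qₖ are colliders on it and parents of b. We allow k = 0, which gives the *unshielded triples*.

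**Standard Facts:** We use three.

- A distribution that factorizes over a DAG satisfies the independences given by its separations [14].
- A DAG G with latent nodes has a MAG on its other nodes, MAG(G), with the same separations and ancestor relations among them [15].
- Dirac's lemma [5]: if S is a clique of a chordal graph and does not contain every node, then some node outside S is *simplicial*, meaning that its neighbors are pairwise adjacent. Here *chordal* means having no chordless cycle, and a chordless cycle always has length at least four.

## 3 Characterizing Interventional Equivalence

Let D be a DAG on measured variables V and latent variables L. A *target* labels each variable in V either as idle or with a mechanism identifier. For a tuple of targets I = ⟨I₁, …, Iₘ⟩, let Kᵢⱼ be the set of variables on which Iᵢ and Iⱼ differ. The first two definitions are those of [8].

**Definition 1 (Ψ-Markov Equivalence).** Ψ(D, I) is the set of tuples ⟨P₁, …, Pₘ⟩ of distributions over V such that, for disjoint Y, Z, W ⊆ V:

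- (a) Pᵢ(Y | W, Z) = Pᵢ(Y | W) if Y ⊥ Z | W in D.
- (b) Pᵢ(Y | W) = Pⱼ(Y | W) if Y ⊥ K | W∖K in D⁻. Here K = Kᵢⱼ, and D⁻ is D without the edges out of K ∩ W and without the edges into those nodes of K that are not ancestors of W in D.

Two pairs ⟨D, I⟩ and ⟨D′, I′⟩ are *Ψ-Markov equivalent* if Ψ(D, I) = Ψ(D′, I′).

**Definition 2 (I-MAG).** The *augmented graph* G is D together with, for each unordered pair i ≠ j, a root Fᵢⱼ whose set of children is Kᵢⱼ. The set of these roots is F. The *I-MAG* is M = MAG(G), a graph on V ∪ F.

A statement x ⊥ y | Z over V ∪ F is *tested* if F ⊆ Z ∪ {x, y} and x, y are not both in F. Put W = Z ∩ V. The *equation* of the statement is Pᵢ(y | W) = Pⱼ(y | W) if x = Fᵢⱼ. If x, y ∈ V, it is Pᵢ(y | W, x) = Pᵢ(y | W) for all i.

**Proposition 1.** *A tested statement holds in M if and only if its equation holds throughout Ψ(D, I). Two pairs are Ψ-Markov equivalent if and only if their I-MAGs satisfy the same tested statements.*

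**Example 1.** Let D = {x → y, x ← ℓ → y} with ℓ latent, and let I = ⟨∅, {x}⟩. The walk F₁₂ → x ← ℓ → y is open given {x}. Take fair bits F₁₂ and ℓ, and set x = F₁₂ + ℓ (mod 2) and y = ℓ. One value of F₁₂ gives y = x and the other gives y ≠ x, so P₁(y | x) ≠ P₂(y | x). The proof of Proposition 1 does the same along any open walk.

The next lemma shows that the tested statements determine the relevant features of M.

**Lemma 2.** *In an I-MAG:*

1. *Every edge at an F-node is out of it, so two F-nodes are separated by ∅.*
2. *Nodes x and y are nonadjacent if and only if they are separated by (An({x, y}) ∪ F)∖{x, y}.*
3. *If Z separates the ends of a discriminating path for s, then s is a collider on it if and only if s ∉ Z.*

For the converse we use graphs with circle marks, which will serve again in Section 4. In such a graph, the words collider, parent, child and discriminating refer only to the marks that are shown.

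**Definition 3 (Decisive Copy).** Let 𝒫 be obtained from an ancestral graph H by replacing some marks with circles. It is *decisive* for H if, for every discriminating path ⟨…, a, s, b⟩ of 𝒫:

- (D1) if s is a collider on the path in H, then it is one in 𝒫;
- (D2) if a ∗→ s in 𝒫 and s → b in H, then s → b in 𝒫.

**Proposition 2.** *If 𝒫 is decisive for a MAG M, then every minimal collider path of M is a collider path of 𝒫.*

**Proposition 3.** *Let H and H′ be ancestral graphs on the same nodes. If every minimal collider path of either graph is a collider path of the other, then they have the same separations.*

These results give Theorem 1 of [8]. All proofs are in Appendices A and B.

**Theorem 1 (Ψ-Markov Characterization).** *Two pairs over V, each with m targets, are Ψ-Markov equivalent if and only if their I-MAGs have*

1. *the same skeleton,*
2. *the same unshielded colliders, and*
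3. *the same collider status at s on every path that is discriminating for s in both.*

## 4 Learning: Soundness and Completeness

As in [8], the input is *c-faithful* to an unknown pair ⟨D, I⟩. That is, it belongs to Ψ(D, I), and each equation of Definition 1 holds only when its premise does.

Write u ⇝ v if u and v are joined by an edge with no arrowhead at u. A path u₀ ⇝ u₁ ⇝ ⋯ is *potentially directed* (p.d.). A path is *uncovered* if all its consecutive triples are unshielded.

**Algorithm 1 (Ψ-FCI [8]).** Start with the complete graph of ∘–∘ edges on V ∪ F. Delete the edge between x and y if the equation of some tested statement x ⊥ y | Z holds, and record Z as their separator. Delete all edges within F and record ∅. Apply R0, then R⁺, and then the remaining rules until none applies.

- **R0.** If ⟨a, b, c⟩ is unshielded and b is not in the separator of a and c, orient a ∗→ b ←∗ c.
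- **R⁺.** Direct every edge at an F-node out of it.
- **R1.** If a ∗→ b ∘–∗ c with a, c nonadjacent, orient b → c.
- **R2.** If a → d ∗→ b or a ∗→ d → b, turn a ∗–∘ b into a ∗→ b.
- **R3.** If d ∗→ b ←∗ e and d ∗–∘ a ∘–∗ e with d, e nonadjacent, turn a ∗–∘ b into a ∗→ b.
- **R4.** Suppose ⟨q₀, …, qₖ, s, t⟩ is discriminating, k ≥ 1, and s ∘–∗ t. Orient s → t if s is in the separator of q₀ and t, and qₖ ↔ s ↔ t otherwise.

The last three rules turn a ∘→ c into a → c when:

- **R8.** There is a path a → b → c.
- **R9.** There is an uncovered p.d. path ⟨a, b, …, c⟩ with b ≠ c and b nonadjacent to c.
- **R10.** There are uncovered p.d. paths from a to two distinct parents of c, and their second nodes are distinct and nonadjacent.

From now on, 𝒫 is the output and M is the true I-MAG.

**Theorem 2 (Soundness).** *The I-MAG of every pair equivalent to ⟨D, I⟩ has the skeleton of 𝒫 and all its non-circle marks.*

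### 4.1 Completeness

We must show that each circle can be filled in both ways.

**Definition 4 (Elimination Order).** A node v ∈ U is *free* in U if, in 𝒫, it has no child in U and the nodes w ∈ U with v ∘–∗ w are pairwise adjacent. A total order ≺ is an *elimination order* if every v is free in {u : u ⪯ v}. The graph H(≺) is obtained from 𝒫 by replacing the circle at v on each edge v ∘–∗ w with a tail if v ≺ w, and with an arrowhead otherwise.

Deleting free nodes one at a time gives an elimination order, listed from last to first. The process never gets stuck, because

> a node of U that has no child in U in the graph M is free in U. (2)

Indeed, any two nonadjacent neighbors of such a node in U form an unshielded collider with it, and R0 has marked that collider.

**Proposition 4.** *For every elimination order, H(≺) is ancestral and has the same separations as M.*

**Proposition 5.** *Let c ∈ U. If some neighbor of c in U is not a parent of c in 𝒫, then U has a free node other than c.*

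**Lemma 3.** *Let H be an ancestral graph with the skeleton and separations of M, in which every edge at an F-node is out of it. Then H is the I-MAG of a pair ⟨D′, I′⟩ equivalent to ⟨D, I⟩, with I′ᵢ = ∅ whenever Iᵢ = ∅.*

**Example 2.** For the pair in Example 1, 𝒫 consists of x ← F₁₂ → y and x ∘–∘ y. Both x and y are free. Deleting y first gives x → y. Deleting x first gives y → x, which Lemma 3 realizes with the targets ⟨∅, {x, y}⟩.

We obtain Theorem 3 of [8].

**Theorem 3 (Completeness).** *Every circle of 𝒫 is a tail in the I-MAG of one pair equivalent to ⟨D, I⟩, and an arrowhead in that of another. This remains true if the observational targets are known and held fixed.*

## 5 Conclusion

Both theorems reduce to the comparison of minimal collider paths in Proposition 3. The characterization applies it to two I-MAGs, and completeness applies it to the true I-MAG and a graph built from an elimination order. With a single distribution there are no F-nodes. The same arguments then prove the theorems of Spirtes and Richardson and of Zhang, in the absence of selection bias.

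## References

[1] S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

[2] R. A. Ali, T. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37, 2009.

[3] R. A. Ali, T. Richardson, P. Spirtes, and J. Zhang. Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*, 2005.

[4] B. Andrews, P. Spirtes, and G. Cooper. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.

[5] G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 25, 1961.

[6] D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

[7] D. Geiger and J. Pearl. On the logic of causal models. *UAI*, 1988.

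[8] A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020. Full version: Technical Report R-67.

[9] M. Kocaoglu, A. Jaber, K. Shanmugam, and E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.

[10] J. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8, 2002.

[11] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[12] E. Mokhtarian, S. Elahi, S. Akbari, and N. Kiyavash. Recursive causal discovery. arXiv:2403.09300, 2024.

[13] J. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 21, 2020.

[14] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[15] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

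[16] P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1997.

[17] A. Venkateswaran and E. Perković. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

[18] T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

[19] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

[20] H. Zhao, Z. Zheng, and B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China Ser. A*, 48, 2005.

## A Proofs of Sections 2 and 3

*Proof of Lemma 1.* For a collider c ∉ Z, take a shortest directed path from c to {x, y} ∪ Z. If it ends in Z, insert at c a trip down this path and back. If it ends at x or y, use it in place of the part of the walk between c and that end. The hypotheses persist, and the number of colliders outside Z decreases. □

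**Lemma 4.** *The premise of (a) is equivalent to Y ⊥ Z | W ∪ F in G. The premise of (b) is equivalent to Fᵢⱼ ⊥ Y | W ∪ (F∖{Fᵢⱼ}) in G.*

*Proof.* A root is never a collider, so open walks avoid the conditioned F-nodes. This proves the first claim.

Take a trimmed open walk from Fᵢⱼ to Y, and keep the part that starts at its last visit t to K. Only the first edge of this part could be missing from D⁻. If that edge is out of t, then t ∉ W, so it survives. If it is into t, then either t is a collider, or following the arrows from t back along the walk leads to a collider, since Fᵢⱼ is a root. So t is an ancestor of W, and the edge again survives. Hence the premise of (b) fails.

Conversely, take a shortest walk in D⁻ from K to Y that is open given W∖K. Only its first node t lies in K. Prefix the edge Fᵢⱼ → t. By the definition of D⁻, if t ∈ W then t is now a collider, and if t is a collider then it is an ancestor of W. Lemma 1 gives an open walk in G. □

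*Proof of Proposition 1.* By Lemma 4, the tested statements that hold in G determine Ψ(D, I), and their equations hold throughout it. It remains to violate the equation of a tested statement x ⊥ y | Z that fails.

Take a trimmed open walk from x to y in G, with y ∈ V. If x ∈ V, let D⁺ = D. If x = Fᵢⱼ, let D⁺ be D together with only the first edge Fᵢⱼ → t of the walk. In both cases the walk lies in D⁺ and is open given W = Z ∩ V.

Give each occurrence on the walk a bit. This is an independent fair coin if no edge of the walk points into the occurrence, and otherwise the sum mod 2 of the bits pointing into it. Let the value of a node be the list of its bits. The resulting distribution factorizes over D⁺.

The colliders cut the walk into stretches with one coin each, say ξ₀, …, ξᵣ. Then x = ξ₀ and y = ξᵣ, and W records exactly the sums of consecutive coins. Given W, the bit x is uniform and determines y. Mixing each mechanism with a little uniform noise gives a strictly positive distribution Q that factorizes over D⁺ and retains this dependence.

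If x ∈ V, let every Pₗ be Q(V). This tuple satisfies (a) and (b), and violates the equation.

If x = Fᵢⱼ, let Pₗ = Q(V | x = 0) when Iₗ and Iᵢ give t the same label, and Pₗ = Q(V | x = 1) otherwise. Then Pᵢ(y | W) ≠ Pⱼ(y | W). Each Pₗ is the margin of a distribution that factorizes over D, so (a) holds. Constraint (b) for indices h, l is trivial unless Pₕ ≠ Pₗ. In that case t ∈ Kₕₗ, so renaming x as Fₕₗ makes D⁺ a subgraph of G. By Lemma 4, the premise of (b) for sets Y′, W′ then implies x ⊥ Y′ | W′ in D⁺. This gives Pₕ(Y′ | W′) = Pₗ(Y′ | W′). □

*Remark.* The ranges of the variables are not fixed in [8]. If finite ranges of size at least two are prescribed, take Q strictly positive and faithful to D⁺, as almost every choice of parameters is [11]. The rest of the proof is unchanged.

*Proof of Lemma 2.* (1) A neighbor v of an F-node is joined to it in G by a walk without colliders. Such a walk from a root is directed. So the F-node is an ancestor of v, and the edge is out of the F-node.

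(2) Adjacent nodes are never separated. Conversely, take a trimmed walk that is open given the stated set. Each of its nodes is an ancestor of an end or of a collider, and so lies in An({x, y}) ∪ F. Thus every interior node is conditioned on, is a collider, and by part 1 is not in F. Cutting out loops leaves an inducing path, so x and y are adjacent.

(3) Successively q₁, …, qₖ ∈ Z, since otherwise the first missing qⱼ would make ⟨q₀, …, qⱼ, b⟩ open. The full path must therefore be blocked at s. □

**Lemma 5.** *Let s be an interior node of a minimal collider path p in an ancestral graph H. Some subpath ⟨q₀, …, qₖ, s, b⟩ of p, or of its reverse, is discriminating for s. If a decisive copy of H shows q₁, …, qₖ as colliders on p, then it also shows s as one.*

*Proof.* Let a and b be the neighbors of s on p. If they are nonadjacent, take k = 0. Otherwise, by minimality, their edge has a tail at an interior node of p, say a → b.

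Move from a away from s. Suppose the current node q is interior and a parent of b, and the next node q′ is adjacent to b. By (1), the edge between q′ and b is into b. By minimality, q′ is then also interior and a parent of b. We must therefore reach a node q₀ nonadjacent to b.

For the last claim, take j = 1, …, k in turn. The path ⟨q₀, …, qⱼ, b⟩ is discriminating for qⱼ in the copy, so (D2) shows qⱼ → b there. Now apply (D1). □

*Proof of Proposition 2.* Induct on the length of the minimal collider path p. A single edge is trivial. Otherwise the ends of p are nonadjacent, so p is not inducing. Hence some interior node s has no child on p, since otherwise following children would lead from every node to an end.

The two parts into which s cuts p are minimal. Indeed, a shortened part would still be into s, and so would shorten p. By induction, every interior node other than s is a collider in 𝒫. By Lemma 5, so is s. □

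*Proof of Proposition 3.* Edges are minimal collider paths, so the skeletons agree. Cutting out loops and passing to a minimal subsequence gives:

> a collider walk with distinct ends in either graph has a subsequence, with the same ends, that is a collider path in both. (3)

The hypothesis passes to induced subgraphs. Fix x, y, Z, put T = {x, y} ∪ Z, and induct on the number of nodes.

*Case 1: every node outside T has a child in each graph.* Then all nodes are ancestors of T in both graphs. Cut an open walk of one graph at its non-colliders. Drop the pieces with equal ends and apply (3) to the rest. The result is a walk in the other graph that visits Z only as a collider, so Lemma 1 applies.

*Case 2: some s ∉ T has no child in, say, H′.* Open walks of H′ avoid s. By induction, it suffices to show that if H has an open walk from x to y, then it has one avoiding s. Take one with the fewest visits to s, and suppose it contains a, s, b in succession.

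As s is a non-collider, we may name its neighbors so that s → b and b is not a parent of a. This follows from symmetry if a ← s → b, and from (1) otherwise. If a = b, cut out the excursion b ← s → b. The walk stays open, because the remaining edges at these two visits are into b if b ∈ Z and out of b otherwise. So a ≠ b.

Starting at a and moving away from s, let q be the first occurrence that is not both a collider and a parent of b. Then q ≠ b, and the stretch from q to s is a collider walk.

We claim that q is adjacent to b. If not, then q ≠ s, and (3) turns the stretch into a collider path of H′. Since s has no child in H′, appending b gives another collider path of H′. By (3), a subsequence of this is a collider path from q to b in H. But its last interior node is a parent of b in H, a contradiction.

Replace the stretch from q to b by the edge between them. This edge is into b, by our naming if q = a and by (1) otherwise. So b keeps its status. If q was a collider, it is not a parent of b, so q ↔ b and it remains a collider. If q had a tail on the discarded edge, it is an ancestor of b, so q → b. Hence a non-collider q also keeps its status. The new walk is open and has fewer visits to s, a contradiction. □

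*Proof of Theorem 1.* **(If)** Keep the marks on which the two I-MAGs agree, and replace the others by circles. A discriminating path of this copy is discriminating in both graphs, so conditions 2 and 3 make the copy decisive for both. By Proposition 2, each minimal collider path of either graph is a collider path of the other. Propositions 3 and 1 give equivalence.

**(Only if)** By Proposition 1, the I-MAGs satisfy the same tested statements. By parts 1 and 2 of Lemma 2, they have the same skeleton, and each nonadjacent pair has a separator valid in both. Part 3 gives conditions 2 and 3. □

## B Proofs of Section 4

*Proof of Theorem 2.* By c-faithfulness, Lemma 4 and Proposition 1, the recorded separators are valid in every I-MAG of the class. Lemma 2 shows that the skeleton is correct, that R⁺ is sound, and that R0 marks exactly the unshielded colliders. This also justifies R1.

Ancestrality gives R2 and R8, and together with Lemma 2(3) it gives R4. In R3, the non-collider a is a parent of d or e, so (1) applies.

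For R9 and R10, suppose c ∗→ a in the I-MAG. The unshielded non-collider at a forces a path named in the rule to begin with an edge out of a. An uncovered p.d. path has no colliders, so that path is directed. Then a is an ancestor of c, a contradiction. □

### B.1 Two Properties of the Output

Marks refer to 𝒫 unless stated otherwise. Every tail in 𝒫 faces an arrowhead, so the edges are ∘–∘, ∘→, → and ↔. Since no rule applies and all marks are correct, R2 shows that (1) holds in 𝒫. We also have:

> **R3′.** If d ∗→ b ←∗ e, the triple ⟨d, a, e⟩ is an unshielded non-collider, and a is adjacent to b, then a ∗→ b.

This is R3 if both marks at a in the triple are circles. Otherwise one of them is a tail by R1, and (1) applies.

**Lemma 6.** *If a ∗→ b ∘–∗ c, then a ∗→ c.*

*Proof.* Induct on the time at which the arrowhead of a ∗→ b was placed. Every d with d ∗→ b is adjacent to c by R1, and is not a child of c by (1). So suppose for a contradiction that a ∗–∘ c, and consider the rule that placed the arrowhead.

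*R⁺.* Then a is an F-node, so a → c.

*R0.* There is an unshielded collider a ∗→ b ←∗ d. Applying R3′ to ⟨a, c, d⟩ gives c ∗→ b.

*R1.* Here d ∗→ a → b with d, b nonadjacent. By (1), c ∗→ a would give c ∗→ b, and b ∗→ c would give a ∗→ c. So a ∘–∘ c ∘–∘ b. Induction gives d ∗→ c, and R1 applies to ⟨d, c, b⟩.

*R2.* Induction gives d ∗→ c. If a → d, then a ∗→ c by (1). Otherwise a ∗→ d → b. Then d ↔ c gives c ∗→ b and d → c gives a ∗→ c, both by (1), while d ∘→ c gives a ∗→ c by induction.

*R3.* Induction gives d ∗→ c ←∗ e, and R3′ gives a ∗→ c.

*R4.* If (a, b) = (s, t), then a ∗→ qₖ → b was already present, and the argument for R2 applies. Otherwise b = s, qₖ ↔ b ↔ t, and a ∈ {qₖ, t}. Since t ∗→ c would also give qₖ ∗→ c by (1), we have t ∗–∘ c. In particular, c is none of the qⱼ. This circle excludes q₀ ∗→ c by R1. It also excludes c ∗→ qⱼ for 1 ≤ j ≤ k, by R4 on ⟨q₀, …, qⱼ, c, t⟩.

Put qₖ₊₁ = b, and let i ≥ 1 be least with qᵢ ∘–∗ c. For 1 ≤ j < i, the node qⱼ is a parent of c if it is adjacent to c. In fact all of q₀, …, qᵢ₋₁ are adjacent to c: if qⱼ were the last that is not, R1 or R4 would apply to ⟨qⱼ, …, qᵢ, c⟩. Hence q₀ ∗→ c, by induction if i = 1 and by (1) if i > 1. This was excluded. □

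**Lemma 7.** *If a p.d. path leads from u to a neighbor v, then u ⇝ v. Hence neighbors with p.d. paths in both directions are joined by ∘–∘. Moreover, no chordless cycle consists of ∘–∘ edges.*

*Proof.* Take a shortest p.d. path u₀, …, uₙ with uₙ ∗→ u₀. It is not directed, since M is ancestral. Let uᵢ ∘–∗ uᵢ₊₁ be its first edge with a circle. If i = 0, Lemma 6 gives uₙ ∗→ u₁, so u₀ can be dropped. If i > 0, then uᵢ₋₁ ⇝ uᵢ₊₁ by R1 and (1), so uᵢ can be dropped. Both contradict the choice of path.

On a chordless cycle, a node with no child on the cycle in M is an unshielded collider, which R0 marks. □

### B.2 Completeness

*Proof of Proposition 4.* Put H = H(≺). A tail at u on an edge of H between u and v implies u ≺ v and u ⇝ v. So no edge has two tails, and every directed path of H is increasing and p.d. If such a path leads from u to a neighbor v, then u ⇝ v by Lemma 7, and therefore u → v in H. Thus H is ancestral.

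Every unshielded collider of H is shown in 𝒫. Two circles at its middle node would contradict freeness, and a circle with an arrowhead would contradict R1.

It follows that 𝒫 is decisive for both H and M. For k = 0, we have just checked (D1), and R1 gives (D2). For k ≥ 1, R4 leaves no circle at s on its edge to b. This gives (D2). It also gives (D1), because qₖ → b ∗→ s implies qₖ ∗→ s.

By Proposition 2, the minimal collider paths of M are collider paths of 𝒫, and hence of H. Conversely, suppose a minimal collider path of H has an interior node that 𝒫 does not show as a collider. Let s be the ≺-first such node, and take ⟨q₀, …, qₖ, s, b⟩ from Lemma 5. Then k ≥ 1.

If b ∗→ s in 𝒫, then s ∘–∗ qₖ, and Lemma 6 gives b ∗→ qₖ. This contradicts qₖ → b in H. So s ∘–∗ b, and hence qⱼ ≺ b ≺ s for 1 ≤ j ≤ k. By the choice of s, these qⱼ are all colliders in 𝒫. Lemma 5 then makes s one as well, a contradiction.

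So the minimal collider paths of H are collider paths of 𝒫, and hence of M. Apply Proposition 3. □

*Proof of Proposition 5.* Restrict all graphs to U, and suppose no node other than c is free. We find a rule that still applies.

By (2), every node has a directed path to c in M, and hence a p.d. path to c in 𝒫. The neighbors of c thus split into the set A of its parents and the nonempty set B of nodes a with a ∘–∗ c. Call the nodes outside A ∪ B ∪ {c} *far*.

*Step 1: a ∘→ c for all a ∈ B.* By Lemma 7, the nodes reachable from c by p.d. paths induce a chordal graph of ∘–∘ edges. A simplicial node of that graph is free in U. By Dirac's lemma, the graph consists of c alone.

Say that a ∈ B *reaches* a far node x if there is a p.d. path from a to x on which every node after a is far.

*Step 2: if a reaches x and x ⇝ s ∈ A, then a ⇝ s and x ∘–∘ s.* Using Lemma 7, shorten the p.d. path ⟨a, …, x, s⟩ along chords until none remains except possibly one between a and s. Then append c. Since R9 does not apply to a ∘→ c, the result is not uncovered. It must therefore be ⟨a, x′, s, c⟩ with x′ far and a ⇝ s.

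Suppose x ∗→ s. Both a and x′ have p.d. paths to x, while s has none by Lemma 7. So x′ ∗→ s ←∗ a, and R4 applies to ⟨x′, s, a, c⟩. Hence x ∘–∘ s.

*Step 3: a terminal component.* Consider the nodes reachable from B by p.d. paths that avoid A ∪ {c}. Among them, choose a strongly connected component C of the relation ⇝ from which no other component can be reached. Let S be the set of nodes s ∉ C with v ⇝ s for some v ∈ C. Then S ⊆ A ∪ {c}, and every far node of C is reached by a node of B. By Lemma 7, C induces a connected chordal graph of ∘–∘ edges.

Every edge between v ∈ C and s ∈ S has a circle at v. An arrowhead s ∗→ v would spread to all of C by Lemma 6, contrary to s ∈ S. A tail v → s is excluded by Step 2 if v is far, and by R8 if v ∈ B. In particular, no node of C has a child.

*Step 4: a path through C.* Take the skeleton on C ∪ S, and add edges to make S a clique.

If this graph is chordal, it has a simplicial node v ∈ C. Since v is not free, it has two neighbors s, s′ that are nonadjacent in 𝒫, and these must both lie in S. If the graph is not chordal, it has a chordless cycle, which meets S in one node or in two consecutive nodes.

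In either case we obtain p = ⟨s, v₁, …, vᵣ, s′⟩ with r ≥ 1, all vᵢ ∈ C, and s, s′ ∈ S. If s = s′, then p is a chordless cycle of 𝒫. Otherwise p is an uncovered path whose only possible chord joins s and s′. There are four cases.

- *s = s′.* By Lemma 7, some edge of the cycle is not ∘–∘, say v₁ ∘→ s. The rest of the cycle lets R9 apply to it.
- *s ≠ s′ and one of them, say s′, is c.* The edge s → c closes a chordless cycle, and R9 applies to vᵣ ∘→ c.
- *s, s′ ∈ A are distinct and some vᵢ ∈ B.* The two halves of p let R10 apply to vᵢ ∘→ c.
- *s, s′ ∈ A are distinct and all vᵢ are far.* Some a ∈ B reaches v₁, and hence also vᵣ. By Step 2, a ⇝ s and a ⇝ s′, and all edges of p are ∘–∘. By Lemma 7, an edge between s and s′ would be ∘–∘ and would close a forbidden cycle. So s and s′ are nonadjacent, and R10 applies to a ∘→ c with the paths ⟨a, s⟩ and ⟨a, s′⟩.

Each case contradicts the termination of the algorithm. □

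*Proof of Lemma 3.* For v ∈ V, let Wᵥ be the set of its measured ancestors in D other than v. Let Tᵥ be the set of t ∈ V such that a new root, added to D with t as its only child, has an open walk to v given Wᵥ. By Lemma 2(2), Fᵢⱼ is adjacent to v in M exactly when G has an open walk between them given Wᵥ ∪ (F∖{Fᵢⱼ}). This happens exactly when Kᵢⱼ meets Tᵥ, that is, when Iᵢ and Iⱼ differ on Tᵥ.

Define the label of v in I′ᵢ to be the restriction of Iᵢ to Tᵥ, counting the all-idle restriction as idle. Empty targets stay empty, and K′ᵢⱼ is the set of children of Fᵢⱼ in H.

Let D′ be the part of H on V, with each edge u ↔ v replaced by a new latent parent of u and v. The augmented graph of ⟨D′, I′⟩ is then H with the same replacement. It has the ancestor relations of H. It also has the separations of H, because an open walk through a new latent ℓ either follows the old edge or makes a removable excursion u ← ℓ → u.

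Its MAG therefore has the separations of M, and so has the skeleton of M and H by Lemma 2(2). Ancestor relations determine the marks, so this MAG is H. Proposition 1 gives the equivalence. □

*Proof of Theorem 3.* Let a ∘–∗ c. Neither node is a parent of the other in 𝒫. By Proposition 5, we can delete free nodes other than c until a has been deleted. By (2), we can then continue until no node remains. This gives an elimination order with c ≺ a, so the circle becomes an arrowhead in H(≺). Exchanging the roles of a and c gives an order in which it becomes a tail. By Proposition 4, R⁺ and Lemma 3, both graphs are I-MAGs of equivalent pairs in which the empty targets remain empty. □

## C Connections with Previous Work

**Jaber et al. [8] and Kocaoglu et al. [9].** Theorems 1–3 and the algorithm are due to [8]. Lemma 4 is Proposition 1 of [9], reproved here with walks. Lemma 3 corresponds to Lemma 1 of [8], with a formula in place of the iterative merging of mechanisms. Building a dependent distribution along a connecting path goes back to Geiger and Pearl [7], and the parity version is a familiar device. The step we add is that one switch on one variable serves all m distributions.

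**Spirtes and Richardson [16], Zhao et al. [20], and Akbari et al. [1].** Lemmas 1 and 2 adapt standard facts about ancestral graphs [15, 16]. The search for a discriminating subpath in Lemma 5 follows [2, 16]. The minimal collider path criterion of Proposition 3 is due, for MAGs, to [20], and it is used to check orientations of partial graphs in [17]. The bypass in Case 2 of its proof is essentially the criterion for removable variables in [1]. Removability is known to be invariant under Markov equivalence [12]. Here it is used to prove the equivalence.

**Zhang [19] and Dor and Tarsi [6].** The rules other than R⁺, their soundness, and the content of Lemmas 6 and 7 appear in [3, 19]. Our proof of Lemma 6 keeps the rule-by-rule approach of [19]. Free nodes extend the sink elimination of [6] from partially directed graphs to graphs with circles and bidirected edges. The paths in Step 4 resemble the unbridged paths used by Wang and coauthors for background knowledge; see [18]. Propositions 4 and 5 replace the separate arrowhead and tail constructions of [19], and we know of no earlier proof along these lines.
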